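\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\mbf}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\curl}{curl}

\title{Optimal boundary control for the Navier-Stokes equations with mixed boundary conditions and no bound on the inflow: existence and uniqueness for generic outlet measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting the inflow of a steady 3D viscous flow to velocity measurements leads to a control problem with quadratic cost, governed by the Navier-Stokes equations with the do-nothing outflow condition. Optimal solutions are known to exist when the controls are required to be small. In this work we remove every size restriction on controls and states, provided that the measurements cover the outlet. We consider a Lipschitz domain with connected boundary and a cost which penalizes the $H^1$ norm of the control, and we assume that at least one state exists, as happens when there is no body force. We prove that an optimal control exists for an open dense set of measurements whose complement is porous. This set contains all measurements, however large, whose optimal value lies below an explicit threshold. If the inlet and the outlet each contain a flat piece, then on an open dense set the optimal control is also unique and depends analytically on the measurements. The existence result extends to a partly or wholly unobserved outlet if the backflow through the unobserved part is constrained to be small.
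\end{abstract}

\textbf{AMS} 49J20, 49K40, 76D03, 76D05.

\section{Introduction}
Boundary control problems in fluid dynamics arise whenever an unknown boundary condition has to be recovered from observations of the flow. A typical example is the simulation of blood flow in a truncated vessel $\Omega\subset\R^3$, where the inlet profile is adjusted to velocities obtained by medical imaging (see \cite{TGS17}). The usual steady model is
\begin{equation}\label{ns}
\left\{\begin{array}{ll}
-\nu\Delta u+u\cdot\nabla u+\nabla p=f&\quad\mbox{in }\Omega,\\
\nabla\cdot u=0&\quad\mbox{in }\Omega,\\
u=g&\quad\mbox{on }\Gamma_{in},\\
u=0&\quad\mbox{on }\Gamma_{wall},\\
\nu\partial_nu-pn=0&\quad\mbox{on }\Gamma_{out},
\end{array}\right.
\end{equation}
with viscosity $\nu>0$, body force $f$ and control $g$. Measurements $u_d$ are given on a set $\Omega_{part}$, made of subdomains or cross sections of the vessel, and the cost is
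\begin{equation}\label{cost}
J=\beta_1\int_{\Omega_{part}}|u-u_d|^2+\beta_2\int_{\Gamma_{in}}|g|^2\,ds+\beta_3\int_{\Gamma_{in}}|\nabla_sg|^2\,ds .
\end{equation}
Here $\beta_1>0$ and $\beta_2,\beta_3\geq0$. Dividing by $\beta_1$, we take $\beta_1=1$ throughout. We study the problem
$$(P)\quad\left\{\begin{array}{l}\text{Minimize }J\\ \text{subject to }\eqref{ns}.\end{array}\right.$$

The difficulty comes from the last condition in \eqref{ns}, which lets kinetic energy enter through $\Gamma_{out}$. No general a priori estimate is available. General solvability results require small data (see the discussion in \cite{FSS26}), and solutions need not be unique (see \cite{LH20}).

Guerra, Sequeira and Tiago \cite[Theorems 4.1--4.3]{GST15} proved that $(P)$ has a solution when $g$ ranges over a sufficiently small ball of $\mbf H^1_0(\Gamma_{in})$. Their states are produced by a contraction argument, which also needs $f$ to be small and gives uniqueness among small solutions. To our knowledge, a restriction on the size of the control is present in all later existence results for $(P)$; see the account in \cite{VW25}. Other authors change the problem. Vexler and Wagner \cite{VW25} treat large data for a 2D evolutionary problem by strengthening the tracking norm, a device already used in \cite{GHS91}. In \cite{BM14}, \cite{NST25} and \cite{FSS25} the outflow condition is replaced by an energy-stable one. Kra\v cmar and Neustupa \cite{KN01} bound the backflow and replace the equations by a variational inequality.

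Here we keep both \eqref{ns} and \eqref{cost}. Suppose that $\partial\Omega$ is Lipschitz and connected, that $\beta_3>0$, and that $\Gamma_{out}$ is one of the observed sections. We minimize over \emph{all} $g\in\mbf H^1_0(\Gamma_{in})$ and \emph{all} corresponding weak solutions. We assume only that one such pair exists, which is obvious when $f=0$. We prove the following.
\begin{itemize}
\item Problem $(P)$ has a solution for every $u_d$ in an open dense subset of $\mbf L^2(\Omega_{part})$ with porous complement. This subset contains every $u_d$ with $\inf J<\delta^2$, where $\delta$ is $\nu$ divided by a trace constant (Theorem~\ref{existence}).
\item If $\Gamma_{in}$ and $\Gamma_{out}$ each contain a flat piece, then on an open dense set of data the solution is unique, is the limit of every minimizing sequence, and is analytic in $u_d$ (Theorem~\ref{uniqueness}). Moreover, a flow of any size is recovered when the noise and the weights tend to zero at suitable rates (Corollary~\ref{recovery}).
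\item The conclusion of Theorem~\ref{uniqueness} cannot hold for all data when $f=0$ and a subdomain is also observed (Theorem~\ref{sharp}).
\end{itemize}
Theorem~\ref{existence} also allows part or all of the outlet to be unobserved, if the backflow there is constrained to have $L^2$ norm at most $\delta$. In this form it contains the small data results of \cite{GST15}. We do not prove that \eqref{ns} is solvable for every $g$, and we leave open whether mere existence can fail for exceptional $u_d$.

The cost controls the outlet velocity in $L^2(\Gamma_{out})$. In three dimensions this norm is invariant under the scaling of the equations, and a bound on it does not close the energy estimate. Our main tool is Theorem~\ref{compactness}: states with bounded controls, whose outlet traces lie in an $L^2$ ball of radius $\delta$, form a compact set \emph{wherever the ball is centered}. A small change of $u_d$ then forces all almost optimal traces into one such ball. The idea of perturbing the target comes from best approximation theory (\cite{S63}, \cite{BT75} and, for porosity, \cite{DMP91}). Generic uniqueness in Navier-Stokes control goes back to Fursikov \cite{F83}.

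The paper is arranged as follows. Section 2 collects notation and linear tools. Section 3 deals with the set of solutions of \eqref{ns}. Existence for $(P)$ is proved in Section 4, and uniqueness in Section 5.

\section{Notation and auxiliary results}
Throughout, $\Omega\subset\R^3$ is a bounded Lipschitz domain with connected boundary. The sets $\Gamma_{in}$ and $\Gamma_{out}$ are disjoint, nonempty, relatively open subsets of $\partial\Omega$ with Lipschitz boundaries. They may have several components. The rest of $\partial\Omega$ is $\Gamma_{wall}$, and $\Gamma_D=\Gamma_{in}\cup\Gamma_{wall}$. Thus $\Gamma_D$ is closed and its surface measure satisfies
\begin{equation}\label{thick}
|\Gamma_D\cap B_r(x)|\geq cr^2,\qquad x\in\Gamma_D,\quad0<r\leq\operatorname{diam}\Omega .
\end{equation}

Boldface denotes spaces of vector fields, $(\cdot,\cdot)$ is the $L^2$ product, $\|\cdot\|_q$ is the $L^q$ norm with respect to volume, and $t_-=\max\{-t,0\}$. We write $\gamma$ for the trace on $\Gamma_{in}$. The space $\mbf H^1_0(\Gamma_{in})$ has the norm $\|\nabla_sg\|_{L^2(\Gamma_{in})}$, and extension by zero embeds it compactly in $\mbf H^{1/2}(\partial\Omega)$. We set
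$$\mbf H_\Gamma=\{v\in\mbf H^1(\Omega)\mid v=0\text{ on }\Gamma\},$$
$$\mbf V_{wall}=\{v\in\mbf H_{\Gamma_{wall}}\mid\nabla\cdot v=0\},\qquad\mbf V_D=\{v\in\mbf H_{\Gamma_D}\mid\nabla\cdot v=0\}.$$
The control is the trace of the state, so we identify the pair $(u,g)$ with an element of the Hilbert space
$$\mbf X=\{u\in\mbf V_{wall}\mid\gamma u\in\mbf H^1_0(\Gamma_{in})\},\qquad\|u\|_{\mbf X}^2=\|u\|_{H^1(\Omega)}^2+\|\gamma u\|_{H^1_0(\Gamma_{in})}^2 .$$

Let $b(u,v,w)=(u\cdot\nabla v,w)$. We have $|b(u,v,w)|\leq\|u\|_4\|\nabla v\|_2\|w\|_4$, and $H^1(\Omega)\subset L^4(\Omega)$ compactly. Hence
\begin{equation}\label{bweak}
b(u_k,v_k,w_k)\to b(u,v,w)\quad\text{if }u_k\rightharpoonup u,\ v_k\rightharpoonup v,\ w_k\rightharpoonup w\text{ in }\mbf H^1(\Omega).
\end{equation}
The trace is bounded from $H^1(\Omega)$ to $L^4(\partial\Omega)$, and we define
\begin{equation}\label{delta}
K=\sup_{0\neq v\in\mbf V_D}\frac{\|v\|^2_{L^4(\Gamma_{out})}}{\|\nabla v\|_2^2},\qquad\delta=\frac\nu K .
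\end{equation}

\begin{remark}
Suppose that $\Gamma_{out}$ lies in a plane and $\Omega$ lies on one side of it. Extending $|v|$ by zero to the half-space and using the sharp trace inequality of \cite{E88}, we get $K\leq\pi^{-1/2}$. Then $\delta\geq\sqrt\pi\,\nu$, whatever the length and shape of the vessel.
\end{remark}

\begin{lemma}\label{basic}
\begin{description}
\item[i)] There is a compact linear operator $E:\mbf H^1_0(\Gamma_{in})\to\mbf V_{wall}$ with $\gamma Eg=g$.
\item[ii)] The divergence maps $\mbf H_{\Gamma_D}$ onto $L^2(\Omega)$. If $\ell\in\mbf H^1(\Omega)'$ vanishes on $\mbf V_D$, there is $q\in L^2(\Omega)$, with $\|q\|_2\leq c\|\ell\|$, such that $\ell(v)=(q,\nabla\cdot v)$ for all $v\in\mbf H_{\Gamma_D}$.
\item[iii)] If $\ell$ vanishes on $\mbf X$, this identity holds for all $v\in\mbf H_{\Gamma_{wall}}$ with $\gamma v\in\mbf H^1_0(\Gamma_{in})$.
\end{description}
\end{lemma}
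\begin{proof}
Fix a smooth field $\xi$ which vanishes on $\Gamma_D$ and has $\int_{\partial\Omega}\xi\cdot n\,ds=1$. For i), apply the bounded solenoidal lifting of \cite[Section I.2]{GR86} to $g-(\int_{\Gamma_{in}}g\cdot n\,ds)\xi\in\mbf H^{1/2}(\partial\Omega)$. The divergence maps $\mbf H^1_0(\Omega)$ onto the $L^2$ functions of zero mean, and $\int_\Omega\nabla\cdot\xi\,dx=1$. This and the closed range theorem give ii). For iii), choose $v'\in\mbf H_{\Gamma_D}$ with $\nabla\cdot v'=\nabla\cdot v$. Then $v-v'\in\mbf X$, so $\ell(v)=\ell(v')=(q,\nabla\cdot v)$.
\end{proof}

We need the Leray-Hopf extension for test functions which do not vanish on the outlet.

\begin{lemma}\label{hopf}
Given $g\in\mbf H^1_0(\Gamma_{in})$ and $\varepsilon>0$, there is $G\in\mbf V_{wall}$ with $\gamma G=g$ and
$$|b(v,v,G)|\leq\varepsilon\|\nabla v\|_2^2\qquad\forall v\in\mbf V_D .$$
\end{lemma}
\begin{proof}
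Let $\varrho=\operatorname{dist}(\cdot,\Gamma_D)$. We first check Hardy's inequality, by the pointwise method of \cite{H99}. Extend $v\in\mbf V_D$ to $\mbf H^1(\R^3)$ with a bounded extension operator, and let $v^*$ be the maximal function of $|\nabla v|$. For $x\in\Omega$, let $\bar x\in\Gamma_D$ be a nearest point, $r=\varrho(x)$, and $\bar v$ the mean of $v$ over $B_{2r}(\bar x)$. For almost every $x$ we have $|v(x)-\bar v|\leq crv^*(x)$. By \eqref{thick}, the $W^{1,1}$ trace inequality and Poincar\'e's inequality,
$$r^2|\bar v|\leq c\int_{\partial\Omega\cap B_r(\bar x)}|v-\bar v|\,ds\leq c\int_{B_{2r}(\bar x)}|\nabla v|\leq cr^3v^*(x).$$
Thus $|v|\leq c\varrho v^*$, and $\|v/\varrho\|_2\leq c\|\nabla v\|_2$ on $\Omega$.

Since $\partial\Omega$ is connected, $Eg$ extends to a compactly supported solenoidal field in $\mbf H^1(\R^3)$. The Biot-Savart law then gives $Eg=\curl A$ with $A\in\mbf H^2(\Omega)\subset\mbf L^\infty(\Omega)$. For $\eta>0$, take Hopf's logarithmic cut-off of the regularized distance to $\Gamma_D$. It is a smooth function $0\leq\theta\leq1$, equal to $1$ near $\Gamma_D$ and to $0$ where $\varrho\geq\eta$, with $|\nabla\theta|\leq\eta/\varrho$. The field $G=\curl(\theta A)$ equals $Eg$ near $\Gamma_D$, and
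$$|b(v,v,G)|\leq\|\nabla v\|_2\left(\eta\|A\|_\infty\|v/\varrho\|_2+\|v\|_6\|Eg\|_{L^3(\Omega\cap\{\varrho<\eta\})}\right).$$
It suffices to take $\eta$ small.
\end{proof}

The last two lemmas of this section are not needed for the existence theorem. The first is the Carleman estimate of Imanuvilov and Puel \cite{IP03}, in the case of a ball; see also \cite[Theorem 2.1]{BCD16}.

\begin{lemma}\label{carleman}
Let $0<r<R$ and $\varphi(x)=\exp(\kappa(R^2-|x|^2))$, with $\kappa$ fixed and large. There are $c,\tau_0\geq1$ with the following property. If $y\in H^1_0(B_R)$ vanishes in $B_r$ and $\Delta y=h+\nabla\cdot H$, with $h$ and $H$ in $L^2(B_R)$, then for $\tau\geq\tau_0$
$$N(y):=\|e^{\tau\varphi}\nabla y\|_2+\tau\|e^{\tau\varphi}y\|_2\leq c\left(\tau^{-1/2}\|e^{\tau\varphi}h\|_2+\tau^{1/2}\|e^{\tau\varphi}H\|_2\right).$$
\end{lemma}

Unique continuation for the Oseen system with bounded drift is proved in \cite{FL96} and \cite{BCD16}. Our states need not be bounded, so we adapt the velocity-vorticity argument of \cite{BCD16}.

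\begin{lemma}\label{ucp}
Let $O\subset\R^3$ be open and connected, $a\in\mbf W^{1,3}_{loc}(O)$, and $M$ a matrix field in $L^3_{loc}(O)$. Let $(z,q)\in\mbf H^1_{loc}(O)\times L^2_{loc}(O)$ solve
$$-\nu\Delta z+a\cdot\nabla z+Mz+\nabla q=0,\qquad\nabla\cdot z=0 .$$
If $z$ vanishes in a ball, then $z=0$ in $O$.
\end{lemma}
\begin{proof}
The lower order terms are in $L^{3/2}_{loc}$, so interior Stokes regularity gives $z\in\mbf W^{2,3/2}_{loc}\subset\mbf W^{1,3}_{loc}$. They are then in $L^2_{loc}$, and $z\in\mbf H^2_{loc}$. The vorticity $\omega=\curl z$ satisfies $-\Delta z=\curl\omega$ and
$$\nu\Delta\omega=\sum_j\partial_j(a_j\omega)+\curl(Mz)-(\nabla\cdot a)\omega+\sum_j\nabla a_j\times\partial_jz .$$
Take concentric balls $B_r\Subset B_{R'}\Subset B_R\Subset O$ with $z=0$ in $B_r$. By connectedness it is enough to show that $z=0$ in $B_{R'}$.

Let $\chi\in C_0^\infty(B_R)$ equal $1$ on $B_{R'}$, and put $Z=\chi z$, $W=\chi\omega$. Then $\Delta W=h+\nabla\cdot H$ with $h,H\in L^2(B_R)$, and in $B_{R'}$
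$$|\Delta Z|\leq c|\nabla W|,\qquad|h|\leq c|\nabla a||\nabla Z|,\qquad|H|\leq c(|a||W|+|M||Z|).$$
Outside $B_{R'}$ we have $\varphi\leq\varphi_1$, where $\varphi_1$ is the value of $\varphi$ on $\partial B_{R'}$.

For $y\in H^1_0(B_R)$, Sobolev's inequality and interpolation give
$$\|e^{\tau\varphi}y\|_6+\tau^{1/2}\|e^{\tau\varphi}y\|_3+\tau\|e^{\tau\varphi}y\|_2\leq cN(y).$$
Split a fixed function $k_3\in L^3$ or $k_6\in L^6$ into a bounded part and a part of small norm. We find that, as $\tau\to\infty$ and uniformly in $y$,
\begin{equation}\label{mult}
\|k_3e^{\tau\varphi}y\|_2+\tau^{1/2}\|k_6e^{\tau\varphi}y\|_2\leq o(1)N(y).
\end{equation}
The identity $\|\nabla^2(e^{\tau\varphi}Z)\|_2=\|\Delta(e^{\tau\varphi}Z)\|_2$ yields $N(\nabla Z)\leq\|e^{\tau\varphi}\Delta Z\|_2+c\tau N(Z)$. Applying Lemma~\ref{carleman} to $Z$, we obtain
\begin{equation}\label{Zest}
N(\nabla Z)+\tau N(Z)\leq c\tau^{1/2}\|e^{\tau\varphi}\Delta Z\|_2\leq c\tau^{1/2}\left(N(W)+e^{\tau\varphi_1}\right).
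\end{equation}
Applying it to $W$, and using \eqref{mult} and \eqref{Zest},
\begin{align*}
N(W)&\leq o(1)\left(\tau^{-1/2}N(\nabla Z)+N(W)+\tau^{1/2}N(Z)\right)+c\tau^{1/2}e^{\tau\varphi_1}\\
&\leq o(1)N(W)+c\tau^{1/2}e^{\tau\varphi_1}.
\end{align*}
For large $\tau$ the first term is absorbed, and \eqref{Zest} gives $\tau^2\|e^{\tau\varphi}Z\|_2\leq c\tau e^{\tau\varphi_1}$. Since $\varphi\geq\varphi_1$ in $B_{R'}$, we conclude that $\|z\|_{L^2(B_{R'})}\leq c/\tau\to0$.
\end{proof}

\section{State equation}
From now on $\nu>0$ and $f\in\mbf L^{3/2}(\Omega)$ are fixed. Define $F:\mbf X\to\mbf V_D'$ by
$$\langle F(u),v\rangle=\nu(\nabla u,\nabla v)+b(u,u,v)-(f,v).$$

\begin{definition}
A field $u\in\mbf X$ is a weak solution of \eqref{ns}, with control $g=\gamma u$, if $F(u)=0$. We denote by $\cM$ the set of all weak solutions, for all controls.
\end{definition}

This is the notion of solution used in \cite{GST15}. If $f=0$, then $0\in\cM$. By the inverse function theorem in $\mbf V_D$, the set $\cM$ is also nonempty for small $f$.

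\begin{lemma}\label{closed}
If $u_k\in\cM$ and $u_k\rightharpoonup u$ in $\mbf X$, then $u\in\cM$ and $u_k\to u$ in $\mbf H^1(\Omega)$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{bweak}. By compactness, $e_k=E(\gamma u_k-\gamma u)\to0$ in $\mbf H^1(\Omega)$. The fields $w_k=u_k-u-e_k\in\mbf V_D$ tend weakly to zero, and
$$\nu\|\nabla w_k\|_2^2=-\nu(\nabla e_k,\nabla w_k)-b(u_k,u_k,w_k)+b(u,u,w_k)\to0 .\qedhere$$
\end{proof}

The next result replaces the missing a priori estimate. Its proof combines Leray's contradiction argument with a splitting of the boundary values into a fixed part and a part which is small in $L^2$. A splitting of this kind is used for the Dirichlet problem in \cite{M00}. What matters below is that $\delta$ does not depend on $y$, $\rho$ or $f$.

\begin{theorem}\label{compactness}
Let $\Sigma\subset\Gamma_{out}$ be measurable, $y\in\mbf L^2(\Sigma)$ and $\rho>0$. The set of all $u\in\cM$ such that
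\begin{equation}\label{ball}
\|\gamma u\|_{H^1_0(\Gamma_{in})}\leq\rho,\qquad\|u-y\|_{L^2(\Sigma)}\leq\delta,\qquad\|(u\cdot n)_-\|_{L^2(\Gamma_{out}\setminus\Sigma)}\leq\delta
\end{equation}
is bounded in $\mbf X$ and compact in $\mbf H^1(\Omega)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{closed}, only boundedness has to be proved. Suppose that $u_k\in\cM$ satisfy \eqref{ball} and $\|u_k\|_{H^1}\to\infty$. We may assume that $g_k=\gamma u_k\rightharpoonup g$ in $\mbf H^1_0(\Gamma_{in})$. Let $G$ be given by Lemma~\ref{hopf} for this $g$ and $\varepsilon=\nu/4$. Set
$$G_k=G+E(g_k-g),\qquad w_k=u_k-G_k\in\mbf V_D,\qquad t_k=\|\nabla w_k\|_2,\qquad v_k=w_k/t_k .$$
Then $G_k\to G$ in $\mbf H^1(\Omega)$ and $t_k\to\infty$. Along a subsequence, $v_k\rightharpoonup v$ in $\mbf V_D$ with $\|\nabla v\|_2\leq1$. Since $w_k$ is bounded in $\mbf L^2(\Sigma)$, we also have $v_k\to0$ in $\mbf L^2(\Sigma)$.

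Testing the equation with $w_k$ gives
$$\nu t_k^2=-\frac12\int_{\partial\Omega}(u_k\cdot n)|u_k|^2\,ds+b(u_k,u_k,G_k)-\nu(\nabla G_k,\nabla w_k)+(f,w_k).$$
We divide by $t_k^2$. The integral over $\Gamma_D$ is bounded, and the last two terms are $O(t_k)$. Moreover, $u_k/t_k-v_k\to0$ in $\mbf H^1(\Omega)$, hence in $\mbf L^4(\partial\Omega)$, while $(u_k\cdot n)_-$ is bounded in $L^2(\Gamma_{out})$. With \eqref{bweak}, this leads to
\begin{equation}\label{energy}
\nu\leq\frac12\int_{\Gamma_{out}}(u_k\cdot n)_-|v_k|^2\,ds+b(v,v,G)+o(1).
\end{equation}

Let $r_k=|u_k-y|$ on $\Sigma$ and $r_k=(u_k\cdot n)_-$ on $\Gamma_{out}\setminus\Sigma$. Then
$$(u_k\cdot n)_-\leq|y|\mbf 1_\Sigma+r_k,\qquad\|r_k\|_{L^2(\Gamma_{out})}\leq\sqrt2\,\delta .$$
By \eqref{delta}, $\int_{\Gamma_{out}}r_k|v_k|^2\,ds\leq\sqrt2\,\delta K=\sqrt2\,\nu$. For every $T>0$,
$$\int_\Sigma|y||v_k|^2\,ds\leq T\|v_k\|_{L^2(\Sigma)}^2+K\|y\mbf 1_{\{|y|>T\}}\|_{L^2(\Sigma)} .$$
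Letting first $k\to\infty$ and then $T\to\infty$, we see that the left side tends to zero. Thus \eqref{energy} implies $\nu\leq\nu/\sqrt2+\nu/4<\nu$, a contradiction.
\end{proof}

For the uniqueness results we add a hypothesis which holds whenever the vessel is truncated by planes.
\begin{description}
\item[(F)] There are open balls $B_{in}$ and $B_{out}$ whose intersections with $\Omega$ are half balls, with $B_{in}\cap\partial\Omega\subset\Gamma_{in}$ and $B_{out}\cap\partial\Omega\subset\Gamma_{out}$.
\end{description}

\begin{lemma}\label{regularity}
Assume (F), and let $u\in\cM$ and $B\in\{B_{in},B_{out}\}$. The extension of $u$ to $\Omega\cup B$ by even reflection belongs to $\mbf W^{1,3}_{loc}(\Omega\cup B)$.
\end{lemma}
\begin{proof}
The field $u$ solves the Stokes system with force $h=f-u\cdot\nabla u\in\mbf L^{3/2}(\Omega)$ and, by Lemma~\ref{basic}, with a pressure $p\in L^2(\Omega)$. We show that $\chi u\in\mbf W^{1,3}(\Omega)$ when $\chi$ is smooth and compactly supported in an interior ball, in $B_{in}$, or in $B_{out}$.

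In the first two cases, $(\chi u,\chi p)$ solves a Dirichlet problem for the Stokes system in a smooth subdomain. The force is in $L^{3/2}\subset W^{-1,3}$, the divergence is in $L^3$, and the boundary value, $0$ or $\chi g$, is in $H^1\subset W^{2/3,3}$ of the boundary. By Cattabriga's theorem (\cite[Proposition I.2.3]{T77}) this problem has a solution in $W^{1,3}$. It equals $\chi u$ by uniqueness in $H^1$.

Now let $\chi\in C_0^\infty(B_{out})$. Suppose that $(y,\pi)\in\mbf V_{wall}\times L^2(\Omega)$ satisfies
\begin{equation}\label{stokes}
\nu(\nabla y,\nabla v)-(\pi,\nabla\cdot v)=(k,v)\qquad\forall v\in\mbf H_{\Gamma_D},
\end{equation}
with $k\in\mbf L^2(\Omega)$. We have the usual local estimate
\begin{equation}\label{H2}
\|\chi y\|_{H^2}\leq c(\|k\|_2+\|y\|_{H^1}+\|\pi\|_2).
\end{equation}
Indeed, $\nabla\cdot(\chi y)=y\cdot\nabla\chi$, and $(\chi y,\chi\pi)$ satisfies \eqref{stokes} with right side
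$$(\chi k-\nu\nabla\chi\cdot\nabla y+\pi\nabla\chi,v)+\nu(y\otimes\nabla\chi,\nabla v).$$
The tangential difference quotients of these data are bounded in $L^2(\Omega)$ and $\mbf H_{\Gamma_D}'$, respectively. The mixed Stokes problem is well posed by Lemma~\ref{basic} ii), so the tangential derivatives of $(\chi y,\chi\pi)$ lie in $\mbf H^1\times L^2$. The second normal derivatives of $\chi y$ are then read off from the divergence equation and the tangential momentum equations.

Let $Sk\in\mbf V_D$ be the solution of \eqref{stokes} with zero Dirichlet data. The operator $k\mapsto\nabla(\chi Sk)$ is bounded from $L^{6/5}$ to $L^2$ and, by \eqref{H2}, from $L^2$ to $L^6$. By the Riesz-Thorin theorem it is bounded from $L^{3/2}$ to $L^3$. Hence $\chi Sh\in\mbf W^{1,3}(\Omega)$. Finally, $\chi(u-Sh)\in\mbf H^2(\Omega)$ by \eqref{H2} with $k=0$.
\end{proof}

\begin{theorem}\label{manifold}
Assume (F).
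\begin{description}
\item[i)] Two elements of $\cM$ which agree on $\Gamma_{out}$ are equal. If $u\in\cM$ and $z\in\ker F'(u)$ vanishes on $\Gamma_{out}$, then $z=0$.
\item[ii)] For every $u\in\cM$, the operator $F'(u):\mbf X\to\mbf V_D'$ is onto. Hence, for each $z\in\ker F'(u)$, there is a curve $u+tz+o(t)$ in $\cM$.
\end{description}
\end{theorem}
\begin{proof}
i) In both cases we have $u_1,u_2\in\cM$ and a field $z\in\mbf X$, vanishing on $\Gamma_{out}$, with
$$\nu(\nabla z,\nabla v)+b(u_1,z,v)+b(z,u_2,v)=0\qquad\forall v\in\mbf V_D .$$
In the first case $z=u_1-u_2$, and in the second $u_1=u_2=u$. By Lemma~\ref{basic} ii), the left side equals $(q,\nabla\cdot v)$ for all $v\in\mbf C_0^\infty(\Omega\cup B_{out})$. Extend $z$ and $q$ by zero, and $u_1,u_2$ as in Lemma~\ref{regularity}. Then Lemma~\ref{ucp} applies in $\Omega\cup B_{out}$, with $a=u_1$ and $Mz=z\cdot\nabla u_2$. It gives $z=0$.

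ii) The restriction of $F'(u)$ to $\mbf V_D$ is a compact perturbation of an isomorphism, because the convective terms lie in $\mbf L^{3/2}(\Omega)$, which maps compactly into $\mbf V_D'$. So the range of $F'(u)$ contains a closed subspace of finite codimension, and is closed. Let $\lambda\in\mbf V_D$ annihilate it. By Lemma~\ref{basic} iii),
$$\nu(\nabla z,\nabla\lambda)+b(u,z,\lambda)+b(z,u,\lambda)=(q,\nabla\cdot z)\qquad\forall z\in\mbf C_0^\infty(\Omega\cup B_{in}).$$
For such $z$ we have $z\cdot\lambda=0$ on $\partial\Omega$, so $b(u,z,\lambda)=-b(u,\lambda,z)$. Extend $\lambda$ and $q$ by zero. Lemma~\ref{ucp} applies in $\Omega\cup B_{in}$, with $a=-u$ and $(M\lambda)_j=\lambda\cdot\partial_ju$. Hence $\lambda=0$. The last claim follows from the implicit function theorem.
\end{proof}

\section{Existence results for the optimal control problem}
Let $\Omega_{part}$ consist of finitely many subdomains and Lipschitz cross sections of $\Omega$, together with a measurable set $\Sigma\subset\Gamma_{out}$. Any of these pieces may be absent. Let $\mbf Y=\mbf L^2(\Omega_{part})$ be the product of the corresponding $L^2$ spaces, with volume or surface measure. Its norm is written $\|\cdot\|$. The restriction operator $C:\mbf H^1(\Omega)\to\mbf Y$ is bounded. Writing $d$ for $u_d$, the cost becomes
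$$J(u;d)=\|Cu-d\|^2+\cR(\gamma u),\qquad\cR(g)=\beta_2\|g\|^2_{L^2(\Gamma_{in})}+\beta_3\|\nabla_sg\|^2_{L^2(\Gamma_{in})}.$$
We minimize it over an admissible set $\cA\subset\cM$ such that:
\begin{description}
\item[(A1)] $\cA$ is nonempty and sequentially weakly closed in $\mbf X$;
\item[(A2)] $\beta_3>0$, or $\gamma\cA$ is bounded in $\mbf H^1_0(\Gamma_{in})$;
\item[(A3)] $\|(u\cdot n)_-\|_{L^2(\Gamma_{out}\setminus\Sigma)}\leq\delta$ for all $u\in\cA$.
\end{description}
The main case is $\Sigma=\Gamma_{out}$ and $\beta_3>0$. Then (A3) is void and, by Lemma~\ref{closed}, we may take $\cA=\cM$ whenever $\cM\neq\emptyset$. We may also require $g$ to lie in any closed convex set which contains the control of some state.

Put $m(d)=\inf_{u\in\cA}J(u;d)$.

\begin{theorem}\label{existence}
Assume (A1)--(A3). There is an open dense set $\cO\subset\mbf Y$ with the following properties.
\begin{description}
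\item[i)] For $d\in\cO$, problem $(P)$ has an optimal solution in $\cA$. Every minimizing sequence has a subsequence which converges to an optimal solution in $\mbf H^1(\Omega)$, and in $\mbf X$ if $\beta_3>0$.
\item[ii)] If $m(d)<\delta^2$, then $d\in\cO$.
\item[iii)] For every $d_0\in\mbf Y$ and $0<r\leq\delta$, the set $\cO\cap B_r(d_0)$ contains a ball of radius
$$\frac r{160}\left(3+\frac{\sqrt{m(d_0)}}\delta\right)^{-4}.$$
\item[iv)] If $\Sigma=\emptyset$, then $\cO=\mbf Y$.
\end{description}
\end{theorem}
\begin{proof}
For $\eta>0$ let
$$\cA_\eta(d)=\{u\in\cA\mid J(u;d)\leq m(d)+\eta\}.$$
We define $\cO$ as the set of all $d$ for which some $\cA_\eta(d)$ is bounded in $\mbf X$.

The functions $\sqrt{J(u;\cdot)}$, and therefore $\sqrt m$, are $1$-Lipschitz. So, if $\|d'-d\|\leq\varepsilon$ and $\sqrt{J(u;d')}\leq\sqrt{m(d')}+\varepsilon$, then $\sqrt{J(u;d)}\leq\sqrt{m(d)}+3\varepsilon$. This shows that $\cO$ is open. Density will follow from iii).

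By (A2), the controls of the elements of $\cA_\eta(d)$ are bounded. Hence (A3) and Theorem~\ref{compactness} prove iv). They also give the following criterion:
\begin{equation}\label{criterion}
\text{if some }C\cA_\eta(d)\text{ lies in a closed ball of }\mbf Y\text{ of radius }\delta,\text{ then }d\in\cO .
\end{equation}
Taking $\eta=\delta^2-m(d)$ and the ball centered at $d$, we obtain ii).

To prove i), let $d\in\cO$. A minimizing sequence is bounded, so a subsequence converges weakly in $\mbf X$ to some $\bar u\in\cA$. Since $J(\cdot;d)$ is convex and continuous on $\mbf X$, the limit is optimal. The convergence is strong in $\mbf H^1(\Omega)$ by Lemma~\ref{closed}. It follows that $\cR(\gamma u_k)\to\cR(\gamma\bar u)$. If $\beta_3>0$, then $\sqrt\cR$ is an equivalent Hilbert norm on $\mbf H^1_0(\Gamma_{in})$, and the controls converge strongly as well.

It remains to prove iii). Set
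$$L=\sqrt{m(d_0)}+3\delta,\qquad N=\left\lceil\frac{4L^2}{\delta^2}\right\rceil,\qquad s=\frac rN,\qquad t=\frac s{2L},\qquad\eta=\frac{t\delta^2}8 .$$
For $h\in\mbf Y$ with $\|h\|\leq r$, consider the nonempty set
$$P(h)=\{Cu-d_0\mid u\in\cA_\eta(d_0+h)\}.$$
Since $\eta\leq\delta^2$, each $a=Cu-d_0\in P(h)$ satisfies
$$\|a\|\leq\sqrt{J(u;d_0)}\leq\sqrt{m(d_0)}+2r+\sqrt\eta\leq L .$$
Let $u\in\cA_\eta(d_0+h)$ and $u'\in\cA_\eta(d_0+h')$. Adding the inequalities
$$J(u;d_0+h)\leq J(u';d_0+h)+\eta,\qquad J(u';d_0+h')\leq J(u;d_0+h')+\eta,$$
we find
\begin{equation}\label{monotone}
(a'-a,h'-h)_{\mbf Y}\geq-\eta\qquad\forall a\in P(h),\ a'\in P(h').
\end{equation}

The numbers
$$\mu_j=\sup\{\|a\|^2\mid a\in P(h),\ \|h\|\leq js\},\qquad j=0,\dots,N,$$
are nondecreasing and lie in $[0,L^2]$. So $\mu_{j+1}-\mu_j\leq L^2/N\leq\delta^2/4$ for some $j<N$. Choose $h$ with $\|h\|\leq js$ and $a\in P(h)$ with $\|a\|^2\geq\mu_j-\delta^2/4$. We move from $h$ in the direction of $a$, and consider any point
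$$h'=h+ta+e,\qquad\|e\|<\frac{t\delta^2}{16L}.$$
Since $\|ta\|\leq s/2$ and $\|e\|<s/2$, we have $\|h'\|<(j+1)s\leq r$. Let $a'\in P(h')$. Then $\|a'\|^2\leq\mu_{j+1}\leq\|a\|^2+\delta^2/2$. By \eqref{monotone},
$$t(a'-a,a)_{\mbf Y}\geq-\eta-2L\|e\|\geq-\frac{t\delta^2}4 .$$
Consequently,
$$\|a'-a\|^2=\|a'\|^2-\|a\|^2-2(a'-a,a)_{\mbf Y}\leq\delta^2 .$$
By \eqref{criterion}, $d_0+h'\in\cO$. These points fill a ball of radius $r\delta^2/(32L^2N)$. Since $N\leq5L^2/\delta^2$, this radius is at least $r(\delta/L)^4/160$.
\end{proof}

\begin{remark}
For small $\rho$ and $f$, the states considered in \cite{GST15} form the set of $u\in\cM$ with $\|\gamma u\|_{H^1_0}\leq\rho$ which lie in a small closed ball of $\mbf H^1(\Omega)$. This set satisfies (A1)--(A3), so iv) recovers the three existence theorems of that paper. Condition (A3) puts no limit on the flow rate. For instance, with $f=0$, it holds for every forward Poiseuille flow in a straight pipe.
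\end{remark}

\begin{remark}
Part ii) covers the usual situation in data assimilation, with no genericity assumption. If $d$ is a measurement of a flow $u^\dagger\in\cA$, of any size, and $\|d-Cu^\dagger\|<\delta$, then $m(d)<\delta^2$ for all sufficiently small $\beta_2\geq0$ and $\beta_3>0$.
\end{remark}

\begin{remark}
In iii) it is enough to perturb the data on $\Sigma$. The same proof applies in $\mbf L^2(\Sigma)$ if the other tracking terms, which are nonnegative, are added to $\cR$. Thus the interior measurements may be fixed arbitrarily.
\end{remark}

\section{Uniqueness results for the optimal control problem}
Throughout this section we assume
\begin{equation}\label{standing}
\text{(F)},\qquad\Sigma=\Gamma_{out},\qquad\beta_3>0,\qquad\cA=\cM\neq\emptyset .
\end{equation}
We write $\cR(\cdot,\cdot)$ for the symmetric bilinear form associated with $\cR$.

\begin{theorem}\label{uniqueness}
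Assume \eqref{standing}.
\begin{description}
\item[i)] If $u$ is optimal for some $d\in\mbf Y$, there is a unique $\lambda\in\mbf V_D$ such that
\begin{equation}\label{kkt}
F(u)=0,\qquad(Cu-d,Cz)_{\mbf Y}+\cR(\gamma u,\gamma z)+\langle F'(u)z,\lambda\rangle=0\quad\forall z\in\mbf X .
\end{equation}
\item[ii)] There is an open dense set $\cO_1\subset\mbf Y$ such that, for $d\in\cO_1$, problem $(P)$ has exactly one solution $u(d)$, and every minimizing sequence converges to it in $\mbf X$. The map $d\mapsto u(d)$ is real analytic from $\cO_1$ to $\mbf X$. In particular, the optimal control $\gamma u(d)$ is unique and analytic in $d$.
\end{description}
\end{theorem}
\begin{proof}
Part i) is the Lagrange multiplier rule, which applies by Theorem~\ref{manifold} ii). We prove ii) in three steps.

\emph{Step 1: uniqueness on a dense set.} A continuous real function on a Hilbert space has a proximal subgradient at a dense set of points (\cite[Chapter 1, Theorem 3.1]{CLSW98}). So, for a dense set of $d\in\cO$, there are $\zeta\in\mbf Y$ and $\sigma>0$ such that
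$$m(d+h)\geq m(d)+(\zeta,h)_{\mbf Y}-\sigma\|h\|^2$$
for all small $h$. Since $m\geq0$, this holds for all $h$ after increasing $\sigma$. Fix such a $d$ and put $y=d-\zeta/2$. For $u\in\cM$, the inequality $J(u;d+h)\geq m(d+h)$ gives
$$J(u;d)-m(d)\geq2(Cu-y,h)_{\mbf Y}-(1+\sigma)\|h\|^2 .$$
Maximizing in $h$, we obtain
\begin{equation}\label{growth}
J(u;d)-m(d)\geq\frac{\|Cu-y\|^2}{1+\sigma}\qquad\forall u\in\cM .
\end{equation}
An optimal solution $\bar u$ exists, and \eqref{growth} forces $C\bar u=y$. By Theorem~\ref{manifold} i) it is unique. Let $\bar\lambda$ be its multiplier.

\emph{Step 2: nondegeneracy.} Define
$$Q(z)=\|Cz\|^2+\cR(\gamma z)+2b(z,z,\bar\lambda),\qquad T=\ker F'(\bar u).$$
If $\bar u+z\in\cM$, then $\langle F'(\bar u)z,\bar\lambda\rangle=-b(z,z,\bar\lambda)$. Together with \eqref{kkt}, this gives the exact identity $J(\bar u+z;d)-m(d)=Q(z)$. Using it in \eqref{growth} along the curves of Theorem~\ref{manifold} ii), we find
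$$Q(z)\geq\frac{\|Cz\|^2}{1+\sigma}\qquad\forall z\in T .$$
By Theorem~\ref{manifold} i), $Q>0$ on $T\setminus\{0\}$.

We claim that $Q$ is coercive on $T$. Otherwise there are $z_k\in T$ with $\|z_k\|_{\mbf X}=1$, $Q(z_k)\to0$ and $z_k\rightharpoonup z\in T$. By \eqref{bweak}, $Q(z)\leq0$, so $z=0$. Then $b(z_k,z_k,\bar\lambda)\to0$, whence $\cR(\gamma z_k)\to0$ and $\gamma z_k\to0$ in $\mbf H^1_0(\Gamma_{in})$. Testing $F'(\bar u)z_k=0$ with $z_k-E\gamma z_k$ and using \eqref{bweak}, we get $z_k\to0$ in $\mbf H^1(\Omega)$. This contradicts $\|z_k\|_{\mbf X}=1$.

\emph{Step 3: nearby data.} System \eqref{kkt} is a continuous polynomial equation in $(u,\lambda,d)$, with values in $\mbf V_D'\times\mbf X'$. Its derivative with respect to $(u,\lambda)$ at $(\bar u,\bar\lambda)$ is
$$(z,\mu)\mapsto\left(F'(\bar u)z,\ Q(z,\cdot)+F'(\bar u)^*\mu\right),$$
where $Q(\cdot,\cdot)$ is the symmetric form associated with $Q$. This is an isomorphism, because $F'(\bar u)$ is onto and $Q$ is coercive on its kernel (\cite[Section I.4]{GR86}). By the analytic implicit function theorem, for $d'$ near $d$ the system has exactly one solution in a fixed neighborhood of $(\bar u,\bar\lambda)$, and this solution is analytic in $d'$.

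Since $\cO$ is open, optimal solutions exist for $d'$ near $d$. Let $d_k\to d$, and let $u_k$ be optimal for $d_k$, with multiplier $\lambda_k$. By the Lipschitz property of $\sqrt J$ and $\sqrt m$, the sequence $(u_k)$ is minimizing for $d$. Theorem~\ref{existence} i) and Step 1 show that $u_k\to\bar u$ in $\mbf X$. The operators $F'(u_k)^*$ converge in norm to $F'(\bar u)^*$, which is bounded below. Hence \eqref{kkt} gives $\lambda_k\to\bar\lambda$.

Therefore $d$ has an open neighborhood in $\cO$ on which every optimal solution lies on the analytic branch, and so is unique. We take $\cO_1$ to be the union of these neighborhoods. The convergence of minimizing sequences follows from uniqueness and Theorem~\ref{existence} i).
\end{proof}

Theorem~\ref{compactness} also supplies the compactness needed in the classical convergence proof for Tikhonov regularization (\cite{EKN89}).

\begin{corollary}\label{recovery}
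Assume \eqref{standing}, and let $u^\dagger\in\cM$. Let $\alpha_k>0$ and $d_k\in\mbf Y$ satisfy $\alpha_k\to0$ and $\|d_k-Cu^\dagger\|^2/\alpha_k\to0$. For large $k$, the functional $\|Cu-d_k\|^2+\alpha_k\cR(\gamma u)$ has a minimizer $u_k$ on $\cM$. Any such minimizers converge to $u^\dagger$ in $\mbf X$.
\end{corollary}
\begin{proof}
The infimum is at most $\|d_k-Cu^\dagger\|^2+\alpha_k\cR(\gamma u^\dagger)$, which tends to zero. So Theorem~\ref{existence} ii) applies for large $k$. The same bound gives $Cu_k\to Cu^\dagger$ and $\limsup\cR(\gamma u_k)\leq\cR(\gamma u^\dagger)$. By Theorem~\ref{compactness}, $(u_k)$ is bounded in $\mbf X$. By Lemma~\ref{closed} and Theorem~\ref{manifold} i), it converges to $u^\dagger$ weakly in $\mbf X$ and strongly in $\mbf H^1(\Omega)$. The inequality for $\cR$ gives strong convergence of the controls.
\end{proof}

Lastly, we show that an exceptional set is really needed in Theorem~\ref{uniqueness} ii). The underlying principle, that well-posedness for all targets forces convexity, is used for tracking problems in \cite{CH22}.

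\begin{theorem}\label{sharp}
Assume \eqref{standing}, let $f=0$, and suppose that $\Omega_{part}$ contains a subdomain of $\Omega$. Then, for some $d\in\mbf Y$, problem $(P)$ has a minimizing sequence which does not converge in $\mbf X$.
\end{theorem}
\begin{proof}
Suppose the contrary. Then each $d$ has a unique optimal solution $u(d)$, and $u(d)$ is continuous in $d$. The map $\Pi(d)=Cu(d)$ is monotone, by \eqref{monotone} with $\eta=0$. Being continuous and defined everywhere, it is maximal monotone, so the closure $D$ of its range is convex (\cite[Chapter II]{B73}).

We have $C\cM\subset D$. Indeed, if $u_0\in\cM$ and $Cu_0\notin D$, there is $e\in\mbf Y$ with $(Cu_0-\Pi(d),e)_{\mbf Y}\geq1$ for all $d$. For $d=te$, the inequality $J(u(d);d)\leq J(u_0;d)$ gives $2t\leq J(u_0;0)$ for all $t>0$, which is absurd. Thus $\overline{C\cM}=D$ is convex and contains $0$.

Let $B\Subset\Omega$ be an observed ball and $u\in\cM$. Both $u$ and $u/2$ are limits in $\mbf L^2(B)$ of elements of $\cM$. So both satisfy $\nu(w,\Delta\phi)+(w\otimes w,\nabla\phi)=0$ for all solenoidal $\phi\in\mbf C_0^\infty(B)$. It follows that
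\begin{equation}\label{euler}
(u\otimes u,\nabla\phi)=0\qquad\text{for all such }\phi .
\end{equation}
By Theorem~\ref{manifold} ii), \eqref{euler} passes to every element of $T_0=\ker F'(0)$, and then to the closure of $T_0|_B$ in $\mbf L^2(B)$.

This closure contains $z^*=(x_2^2,1,0)$. To see it, let $h\in\mbf L^2(B)$ be orthogonal to $T_0|_B$, and extend it by zero. Since $F'(0)$ is onto, there is $\lambda\in\mbf V_D$ with $\nu(\nabla\lambda,\nabla z)=(h,z)$ for all $z\in\mbf X$. By Lemma~\ref{basic} iii), the zero extensions of $\lambda$ and of a pressure $q$ solve $-\nu\Delta\lambda+\nabla q=h$ in $\Omega\cup B_{in}$. By Lemma~\ref{ucp}, $\lambda$ vanishes in the connected set $(\Omega\cup B_{in})\setminus\overline B$, and then so does $q$. Since $\nabla\cdot z^*=0$ and $\Delta z^*=\nabla(2x_1)$, we get $(h,z^*)=-\nu(\lambda,\Delta z^*)=0$, as required.

Hence $z^*$ satisfies \eqref{euler}, that is, $z^*\cdot\nabla z^*$ is a gradient in $B$. But $z^*\cdot\nabla z^*=(2x_2,0,0)$ has nonzero curl, a contradiction.
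\end{proof}

\begin{thebibliography}{99}
\bibitem{BCD16} M. Badra, F. Caubet and J. Dard\'e, Stability estimates for Navier-Stokes equations and application to inverse problems. arXiv:1609.03819 (2016).

\bibitem{BT75} J. Baranger and R. Temam, Nonconvex optimization problems depending on a parameter. \emph{SIAM J. Control} \textbf{13} (1975), 146--152.

\bibitem{BM14} M. Braack and P. B. Mucha, Directional do-nothing condition for the Navier-Stokes equations. \emph{J. Comput. Math.} \textbf{32} (2014), 507--521.

\bibitem{B73} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{CH22} C. Christof and D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems. \emph{Math. Control Relat. Fields} \textbf{12} (2022), 421--431.

\bibitem{CLSW98} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, New York, 1998.

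\bibitem{DMP91} F. S. De Blasi, J. Myjak and P. L. Papini, Porous sets in best approximation theory. \emph{J. London Math. Soc.} \textbf{44} (1991), 135--142.

\bibitem{EKN89} H. W. Engl, K. Kunisch and A. Neubauer, Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. \emph{Inverse Problems} \textbf{5} (1989), 523--540.

\bibitem{E88} J. F. Escobar, Sharp constant in a Sobolev trace inequality. \emph{Indiana Univ. Math. J.} \textbf{37} (1988), 687--698.

\bibitem{FL96} C. Fabre and G. Lebeau, Prolongement unique des solutions de l'\'equation de Stokes. \emph{Comm. Partial Differential Equations} \textbf{21} (1996), 573--596.

\bibitem{FSS25} A. Falocchi, A. L. Silvestre and G. Sperone, On the stationary Navier-Stokes equations in distorted pipes under energy-stable outflow boundary conditions. arXiv:2506.07331 (2025).

\bibitem{FSS26} A. Falocchi, A. L. Silvestre and G. Sperone, On the evolutionary Navier-Stokes equations in distorted pipes under dynamic and energy-stable outflow boundary conditions. arXiv:2608.08841 (2026).

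\bibitem{F83} A. V. Fursikov, Properties of solutions of some extremal problems connected with the Navier-Stokes system. \emph{Math. USSR-Sb.} \textbf{46} (1983), 323--351.

\bibitem{GR86} V. Girault and P. A. Raviart, \emph{Finite Element Methods for Navier-Stokes Equations}, Springer, Berlin, 1986.

\bibitem{GST15} T. Guerra, A. Sequeira and J. Tiago, Existence of optimal boundary control for the Navier-Stokes equations with mixed boundary conditions. \emph{Port. Math.} \textbf{72} (2015), 267--283; arXiv:1409.6997.

\bibitem{GHS91} M. Gunzburger, L. Hou and T. Svobodny, Analysis and finite element approximation of optimal control problems for the stationary Navier-Stokes equations with Dirichlet controls. \emph{Mod\'el. Math. Anal. Num.} \textbf{25} (1991), 711--748.

\bibitem{H99} P. Haj\l asz, Pointwise Hardy inequalities. \emph{Proc. Amer. Math. Soc.} \textbf{127} (1999), 417--423.

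\bibitem{IP03} O. Yu. Imanuvilov and J.-P. Puel, Global Carleman estimates for weak solutions of elliptic nonhomogeneous Dirichlet problems. \emph{Int. Math. Res. Not.} (2003), No. 16, 883--913.

\bibitem{KN01} S. Kra\v cmar and J. Neustupa, A weak solvability of a steady variational inequality of the Navier-Stokes type with mixed boundary conditions. \emph{Nonlinear Anal.} \textbf{47} (2001), 4169--4180.

\bibitem{LH20} M. Lanzend\"orfer and J. Hron, On multiple solutions to the steady flow of incompressible fluids subject to do-nothing or constant traction boundary conditions on artificial boundaries. \emph{J. Math. Fluid Mech.} \textbf{22} (2020); arXiv:1904.04898.

\bibitem{M00} E. Maru\v si\'c-Paloka, Solvability of the Navier-Stokes system with $L^2$ boundary data. \emph{Appl. Math. Optim.} \textbf{41} (2000), 365--375.

\bibitem{NST25} P. Nogueira, A. L. Silvestre and J. Tiago, Steady Navier-Stokes equations with regularized directional do-nothing boundary condition: optimal boundary control for a velocity tracking problem. \emph{Appl. Math. Optim.} (2025).

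\bibitem{S63} S. B. Stechkin, Approximation properties of sets in normed linear spaces. \emph{Rev. Math. Pures Appl.} \textbf{8} (1963), 5--18.

\bibitem{T77} R. Temam, \emph{Navier-Stokes Equations. Theory and Numerical Analysis}, North-Holland, Amsterdam, 1977.

\bibitem{TGS17} J. Tiago, T. Guerra and A. Sequeira, A velocity tracking approach for the data assimilation problem in blood flow simulations. arXiv:1611.06978 (2016).

\bibitem{VW25} B. Vexler and J. Wagner, Optimal control of the Navier-Stokes equations via pressure boundary conditions. arXiv:2501.04548 (2025).
\end{thebibliography}
\end{document}
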